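# A Sixth-Power Law for the Mutual Nearest Neighbors Estimate in Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual nearest neighbors (MNN) estimate has been reported to outperform the ordinary nearest neighbors estimate, yet Guyader and Hengartner (2013) obtained for it the same rates of convergence. We determine how large the gain can be in fixed dimension $d$, when both estimates are optimally tuned, the responses lie in $[0,1]$, the noise variance is bounded below, and ties have probability zero. If the ordinary estimate has risk $\delta$, then the MNN estimate has risk at least a constant times $\delta^6$. No smoothness, density or doubling assumption is needed. For every $d\ge2$, explicit distributions show that the exponent 6 cannot be lowered. For a compactly supported doubling design and $d\geq 2$, the optimal exponent is 2. On the real line it is also 2, up to a logarithmic factor in the sample size.

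**Keywords:** nonparametric regression, mutual nearest neighbors, lower bounds, electrical networks

## 1. Introduction

Consider a random pair $(X,Y)$ in $\mathbb R^d\times[0,1]$, with design law $\mu$ and regression function $m(x)=\mathbb E[Y|X=x]$. We observe a sample $\mathcal D_n$ of $n\ge2$ independent copies $(X_i,Y_i)$. The risk of an estimate $\hat m$ is $\mathbb E[\hat m(X)-m(X)]^2$. Distances are Euclidean, and $S_{x,h}$ and $\bar S_{x,h}$ are the open and closed balls with center $x$ and radius $h$.

The ordinary nearest neighbors (NN) estimate with parameter $\ell$ averages the responses of the $\ell$ sample points closest to $x$. The MNN estimate with parameter $k$ uses $Y_i$ only when two conditions hold: $X_i$ is among the $k$ nearest neighbors of $x$, and $x$ is among the $k$ nearest neighbors of $X_i$ in $\{X_j:j\ne i\}\cup\{x\}$. It returns the average of these responses, or 0 if there are none. We write $R_n^{\rm NN}$ and $R_n^{\rm MNN}$ for the smallest risks over deterministic choices of $\ell$ and $k$ in $\{1,\dots,n\}$.

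Guyader and Hengartner (2013) proved that, for $d\ge2$, the MNN estimate attains the minimax rate $n^{-2/(d+2)}$ when $m$ is Lipschitz and $\mu$ is compactly supported and doubling. Doubling means that
$$p=\inf\big\{\mu(S_{x,h/2})/\mu(S_{x,h}):\ x\in\operatorname{supp}\mu,\ h>0\big\}>0.\tag{1}$$
The NN estimate attains the same rate (Györfi et al., 2002). Their study was motivated, however, by experiments in which MNN does better (Liu et al., 2010), and they suggested the hubs of high-dimensional data (Radovanović et al., 2010) as an explanation. A common worst-case rate does not say how the two estimates compare on a given distribution. We therefore ask how small $R_n^{\rm MNN}$ can be, given $R_n^{\rm NN}$.

It is not clear beforehand that there is any constraint. The bias of an average can vanish by cancellation even where $m$ oscillates, and the number of mutual neighbors can vary greatly from point to point. The constraint comes from a feature that Guyader and Hengartner point out, the symmetry of the rule. Symmetry makes the MNN bias a graph Laplacian, so a small bias forces $m$ to have small Dirichlet energy.

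Mutual neighbor graphs have been studied for clustering (Maier et al., 2009), and Laplacians of neighbor graphs have been studied for regular densities (Ting et al., 2010; Calder and García Trillos, 2022). Our graph inequalities hold for every finite point set without ties. Risk comparisons valid for each distribution are known in linear regression (Dhillon et al., 2013). Among neighbor methods, the gains from optimal weights (Samworth, 2012) and from a local choice of $\ell$ (Zhao and Lai, 2021) have been quantified under smoothness assumptions. We know of no earlier general inequality between the MNN and NN risks.

Section 2 states the lower bounds, Section 3 shows that their exponents are optimal, and Section 4 contains the proofs.

## 2. Lower Bounds

Fix $\sigma^2\in(0,3/16]$. Let $\mathcal P$ be the class of distributions on $\mathbb R^d\times[0,1]$ such that
$$\mathbb P(\|X_1-X\|=\|X_2-X\|)=0\qquad\text{and}\qquad\mathbb V[Y|X]\ge\sigma^2\ \text{ a.s.}$$
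The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\sigma$ and may change from line to line.

**Theorem 1** *For every distribution in $\mathcal P$ and every $n\ge2$, with $\delta=R_n^{\rm NN}$,*
$$R_n^{\rm MNN}\ \ge\ c\,\max\Big\{\delta^6,\ \frac{\delta^{4/3}}{(n\log n)^{2/3}},\ \frac1n\Big\}.$$

Thus, if MNN converges at rate $n^{-\alpha}$ on any subclass of $\mathcal P$, then optimally tuned NN converges there at rate at least $n^{-\alpha/6}$. Each of the two regularity assumptions of Guyader and Hengartner lowers the exponent, and so does dimension one.

**Theorem 2** *Consider a distribution in $\mathcal P$, let $n\ge2$, and put $\delta=R_n^{\rm NN}$.*

(i) *If the support of $\mu$ has diameter at most 1 and $m$ is $\Lambda$-Lipschitz, then $R_n^{\rm MNN}\ge c\,\delta^4/\log^2(2+n\Lambda)$.*

(ii) *If $\mu$ is compactly supported and satisfies (1), then $R_n^{\rm MNN}\ge c\,p^8\delta^2$.*

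(iii) *If $d=1$, then $R_n^{\rm MNN}\ge c\,\delta^2/\log^2n$.*

The constants come from packing arguments in $\mathbb R^d$. We make no claim about dimensions that grow with $n$.

## 3. Optimality of the Exponents

For $d\ge2$, our examples defeat a much larger family than the NN estimates. Call $\hat m$ a *rank estimate* if $\hat m(x)$ is a measurable function of $\mathcal D_n$ and of the permutation that sorts the sample by distance to $x$. This family includes rank-based weights of any sign, bagged nearest neighbors, and any choice of $\ell$ made by cross-validation or from the sorted responses. Let $R_n^{\rm rank}$ be the infimum of the risk over all rank estimates, so that $R_n^{\rm rank}\le R_n^{\rm NN}$.

Call a distribution *elementary* if $\mu$ is a finite mixture of uniform laws on disjoint compact convex bodies, $Y\in\{0,1\}$, and $m$ is constant on each body with values in $[1/4,3/4]$. Elementary distributions belong to $\mathcal P$.

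**Theorem 3** *Let $d\ge2$. There is an absolute constant $\delta_0>0$ such that, for all $n\ge2$ and $\delta\in(0,\delta_0]$, some elementary distribution satisfies*
$$R_n^{\rm rank}\ge\delta\qquad\text{and}\qquad R_n^{\rm MNN}\le C\max\Big\{\delta^6,\ \frac{\delta^{4/3}}{n^{2/3}},\ \frac1n\Big\}.$$

For $d\ge2$, Theorems 1 and 3 give the smallest MNN risk in $\mathcal P$ that is compatible with $R_n^{\rm NN}\ge\delta$:

| Range of $\delta$ | Smallest MNN risk | Bounds match up to |
|---|---|---|
| $n^{-1/7}\le\delta\le\delta_0$ | $\delta^6$ | a constant |
| $n^{-1/4}\le\delta\le \min(n^{-1/7},\delta_0)$ | $\delta^{4/3}n^{-2/3}$ | a factor $C(\log n)^{2/3}$ |
| $\delta\le \min(n^{-1/4},\delta_0)$ | $1/n$ | a constant |

The distributions of Theorem 3 depend on $n$. The exponent 6 is nevertheless needed even if the constant in Theorem 1 may depend on the distribution.

**Corollary 1** *Let $d\ge2$. There is a single distribution in $\mathcal P$, with binary $Y$ and a compactly supported design density, such that for infinitely many $n$,*
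$$R_n^{\rm rank}\ge n^{-1/7}/\log n\qquad\text{and}\qquad R_n^{\rm MNN}\le n^{-6/7}\log n.$$

The exponents of Theorem 2 are attained as well.

**Theorem 4** *For every sufficiently large $n$, there are elementary distributions with the following properties.*

(i) *For $d\ge2$: the support has diameter 1, $m$ is $Cn^{12}$-Lipschitz, $R_n^{\rm rank}\ge cn^{-1/4}$, and $R_n^{\rm MNN}\le C/n$.*

(ii) *For $d\ge2$: condition (1) holds with $p\ge c$, $R_n^{\rm rank}\ge cn^{-2/5}$, and $R_n^{\rm MNN}\le Cn^{-4/5}$.*

(iii) *For $d=1$: the support lies in $[0,4]$, $m$ is 1-Lipschitz, $R_n^{\rm NN}\ge cn^{-1/2}$, and $R_n^{\rm MNN}\le C/n$.*

We add two comments.

1. Part (i) shows that 4 is optimal when the Lipschitz constant may grow polynomially with $n$. We do not determine the best exponent for a bounded Lipschitz constant and $d\ge2$.

2. The gain does not require knowing the best $k$. The proof of Theorem 3 also bounds $R^{\rm MNN}_{\lfloor n/2\rfloor}$. By the oracle inequality in Section 3 of Guyader and Hengartner (2013), their data-splitting estimate therefore satisfies the same upper bound with an extra term $C(\log n)/n$.

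## 4. Proofs

The tools are classical: Vitali's covering argument, nested nets as in cover trees (Beygelzimer et al., 2006), Caccioppoli's cutoff method, and electrical networks (Doyle and Snell, 1984). We also use Stone's lemma (Stone, 1977; Györfi et al., 2002, Corollary 6.1). It states that, in a finite subset of $\mathbb R^d$ without ties, each point is among the $\ell$ nearest neighbors of at most $\gamma_d\ell$ others, where $\gamma_d$ depends only on $d$.

### 4.1 Proof of Theorem 1

Let $k$ attain $R_n^{\rm MNN}$, and put $\varepsilon=R_n^{\rm MNN}/\sigma^4$, $N=n+1$ and $X_0=X$. Since $\delta\le1$, we may assume $\varepsilon<1$, here and in Section 4.2.

For $0\le i\le n$, let $r_i$ be the distance from $X_i$ to its $k$th nearest neighbor among the other $n$ points. It is the smallest radius of a closed ball about $X_i$ holding $k+1$ of the $N$ points. Hence
$$|r_i-r_j|\le\|X_i-X_j\|.\tag{2}$$
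Join distinct $i$ and $j$, written $i\sim j$, if $\|X_i-X_j\|\le\min(r_i,r_j)$. The vertices adjacent to 0 are exactly the mutual neighbors of $X$. Let $M_i\le k$ be the degree of $i$, and let $\mathcal N_\ell(i)$ index the $\ell$ nearest neighbors of $X_i$. With $u_i=m(X_i)$ and $0/0=0$, define
$$b_i=u_i-\frac1{M_i}\sum_{j\sim i}u_j,\qquad\beta_i=u_i-\frac1\ell\sum_{j\in\mathcal N_\ell(i)}u_j,\qquad B=\sum_i|b_i|,\qquad V=\sum_i\frac1{1+M_i}.$$

Condition on $X_0,\dots,X_n$. If $M_0\ge1$, the MNN risk is at least $b_0^2+\sigma^2/M_0$. If $M_0=0$, it equals $b_0^2=u_0^2\ge\sigma^4$, because $m(X)\ge\mathbb E[Y^2|X]\ge\sigma^2$. Exchangeability gives
$$\mathbb E\sum_ib_i^2\le N\varepsilon,\qquad\mathbb EB\le N\sqrt\varepsilon,\qquad\mathbb EV\le N\varepsilon,\qquad\varepsilon\ge\frac1{k+1}\ge\frac1N.\tag{3}$$
The last inequality is the bound $c/n$ of the theorem. In the same way, for $1\le\ell\le n$,
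$$\delta\le\frac1\ell+\frac1N\,\mathbb E\sum_i\beta_i^2.\tag{4}$$
Sums over $i\sim j$ will count each edge once. Symmetry of the graph gives
$$\sum_{i\sim j}(u_i-u_j)^2=\sum_iM_iu_ib_i\le kB.\tag{5}$$

**Step 1: a cover by cliques.** The *level* of $i$ is $\lfloor\log_2r_i\rfloor$. By (2), adjacent vertices have radii within a factor 2, so their levels differ by at most 1.

For each $t\in\mathbb Z$, choose a maximal set of vertices of level $t$ whose pairwise distances exceed $2^{t-4}$. Call these vertices *centers*, and let $K$ be their total number. To a center $y$ of level $t$ associate the set
$$Q=\{j:\|X_j-X_y\|\le2^{t-2}\}.$$
By (2), every $j\in Q$ has $r_j\ge2^{t-1}$, so $Q$ is a clique. From now on, "clique" refers to one of these $K$ indexed sets.

Assign each vertex $i$ of level $t$ to a center of level $t$ within distance $2^{t-4}$. The clique of that center is the *home* of $i$. It contains every vertex within distance $2^{t-3}$ of $X_i$.

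A vertex can be equal or adjacent only to centers of three levels. By packing, there are at most $C$ such centers. So every vertex, and every edge, lies in at most $C$ cliques. Also $\sum_y(1+M_y)\le CN$, the sum being over centers, and the Cauchy–Schwarz inequality gives
$$K\le C\sqrt{NV}.\tag{6}$$

Call $i$ *settled* if its home contains $\mathcal N_\ell(i)$, and let $U$ be the number of unsettled vertices. Vertices of level $t$ with the same home are within $2^{t-3}$ of each other. If there are more than $\ell$ of them, they are all settled. Hence $U\le\ell K$.

Let $\bar u_Q$ be the mean of $u$ on $Q$, and put
$$\mathcal E_Q=\sum_{\{i,j\}\subset Q}(u_i-u_j)^2,\qquad D_Q=\sum_{i\in Q}(u_i-\bar u_Q)^2=\frac{\mathcal E_Q}{|Q|},\qquad D=\sum_QD_Q.$$
A settled vertex $i$ with home $Q$ has $|Q|>\ell$ and satisfies
$$\beta_i^2\le2(u_i-\bar u_Q)^2+\frac2\ell\sum_{j\in\mathcal N_\ell(i)}(u_j-\bar u_Q)^2.$$
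Summing and applying Stone's lemma, we get
$$\sum_i\beta_i^2\le U+C\sum_{Q:\,|Q|>\ell}D_Q.\tag{7}$$
Take $\ell=\lfloor\varepsilon^{-1/4}\rfloor\in[1,n]$. Then (3), (4), (6) and (7) yield
$$\delta\le C\varepsilon^{1/4}+C\,\mathbb ED/N.\tag{8}$$

It remains to bound $D$. Since $D_Q\le|Q|$, we have $D_Q\le\sqrt{\mathcal E_Q}$. By Cauchy–Schwarz, bounded overlap and (5), every family $\mathcal F$ of cliques satisfies
$$\sum_{Q\in\mathcal F}D_Q\le\Big(|\mathcal F|\sum_{Q\in\mathcal F}\mathcal E_Q\Big)^{1/2}\le C\sqrt{|\mathcal F|\,kB}.\tag{9}$$

**Step 2: the graph consists of chains with few junctions.** Go through the balls $\bar S_{X_i,r_i}$ by increasing radius, keeping each one that is disjoint from those already kept. Let $Z$ be the set of points $X_i$ whose balls are kept. Each ball holds $k+1$ points, so
$$|Z|\le N/(k+1)\le V.\tag{10}$$
Moreover, every $X_i$ is within $2r_i$ of $Z$.

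Choose nested sets $Z_{t+1}\subset Z_t\subset Z$, $t\in\mathbb Z$, such that $Z_t$ is a maximal subset of $Z$ with pairwise distances exceeding $2^t$. To do so, start from one fixed point for all large $t$ and proceed downward. A *node* is a pair $(z,t)$ with $z\in Z_t$.

A vertex $i$ of level $t$ is within $5\cdot2^t$ of some $z\in Z_t$. Attach it to one such node $(z,t)$, and attach each clique to the node of its center. By packing, each node has at most $C$ cliques.

Call $(z,t)$ *crowded* if another point $z'\in Z_{t-1}$ satisfies $\|z-z'\|\le2^{t+5}$.

**Lemma 1** *There are at most $C|Z|$ crowded nodes. If $i$ is attached to an uncrowded node $(z,t)$, then every $j\sim i$ is attached to $(z,t-1)$, $(z,t)$ or $(z,t+1)$. Furthermore, $K\le CV\log N$.*

**Proof** Let $(z,t)$ be crowded, with witness $z'$. The points $z$ and $z'$ cannot both belong to $Z_{t+5}$, so one of them, say $y$, lies in $Z_{t-1}\setminus Z_{t+5}$. For a given $y$, this leaves at most six values of $t$. For each of these, at most $C$ points of $Z_t$ lie within $2^{t+5}$ of $y$. This proves the first claim.

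Next, let $j\sim i$ be attached to $(z',t')$. Then $|t'-t|\le1$, so $z'\in Z_{t-1}$ and $\|z-z'\|\le(5+2+10)2^t$. Since $(z,t)$ is uncrowded, $z'=z$.

Finally, let $s(z,t)$ count the vertices attached to $(z,t)$, with value 0 if this pair is not a node. Call a nonempty node a *summit* if it is crowded or if both $s(z,t\pm1)\le2s(z,t)$. At an uncrowded summit, every vertex has $1+M_i\le5s(z,t)$, so that node contributes at least $1/5$ to $V$. By (10), there are at most $CV$ summits.

From any other nonempty node, we can change $t$ by one and more than double $s(z,t)$. We thus reach a summit with the same $z$ in at most $\log_2N$ steps. Hence there are at most $CV\log N$ nonempty nodes. ∎

Apply (9) to all cliques. Lemma 1, Cauchy–Schwarz and (3) give
$$\mathbb ED/N\le C(n\log n)^{1/2}\varepsilon^{3/4}.$$
Since $\varepsilon\ge1/N$, the term $\varepsilon^{1/4}$ in (8) obeys the same bound. This proves the second lower bound of the theorem.

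**Step 3: localizing the energy.**

**Lemma 2** *For every integer $L\ge1$, we have $D\le C\sqrt{LNB}+CN/L$.*

**Proof** For $z\in Z$ and $\tau\in L\mathbb Z$, the nodes $(z,t)$ with $\tau\le t<\tau+L$ form a *block*. Those with $\tau-L-1\le t\le\tau+2L$ form its *window*. A block has at most $CL$ cliques, and each node lies in at most five windows.

By Lemma 1, at most $C|Z|$ blocks have a crowded node in their window. By (9) and (10), their cliques contribute at most $C\sqrt{L|Z|kB}\le C\sqrt{LNB}$ to $D$.

Now fix a block whose window has no crowded node. Let $W$ be the set of vertices attached to the window, and put $B_W=\sum_{i\in W}|b_i|$ and $s_t=s(z,t)$. We build a function $\varphi(t)\in[0,1]$ that equals 1 on $[\tau-1,\tau+L]$ and vanishes at both ends of the window.

On each side there are $L$ steps $(t,t+1)$ available, and over these steps $\sum(s_t+s_{t+1})\le2|W|$. So at least $L/2$ of them satisfy $s_t+s_{t+1}\le4|W|/L$. Let $\varphi$ change by equal amounts across these steps and stay constant across the others. Then
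$$\sum_ts_ts_{t+1}\big(\varphi(t+1)-\varphi(t)\big)^2\le16|W|^2/L^3.\tag{11}$$

For $i\in W$, let $\varphi_i$ be the value of $\varphi$ at the level of $i$, and put $\varphi_i=0$ outside $W$. If $\varphi_i>0$, Lemma 1 places all vertices adjacent to $i$ in $W$, so $M_i\le|W|$. It also follows that an edge with $\varphi_i\ne\varphi_j$ joins consecutive levels of $W$. Sum the identity
$$(\varphi_iu_i-\varphi_ju_j)^2=(u_i-u_j)(\varphi_i^2u_i-\varphi_j^2u_j)+u_iu_j(\varphi_i-\varphi_j)^2$$
over all edges. With (11), this gives
$$\sum_{i\sim j}(\varphi_iu_i-\varphi_ju_j)^2\le\sum_iM_i\varphi_i^2u_ib_i+\frac{16|W|^2}{L^3}\le|W|B_W+\frac{16|W|^2}{L^3}.$$

By Lemma 1, $\varphi_i=1$ on every clique of the block. The first inequality of (9) and bounded overlap therefore bound the contribution of this block to $D$ by
$$C\sqrt{L|W|B_W}+C|W|/L.$$
Sum over blocks, using Cauchy–Schwarz together with $\sum|W|\le5N$ and $\sum B_W\le5B$. ∎

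Take $L=\lceil\varepsilon^{-1/6}\rceil$. Lemma 2 and (3) give $\mathbb ED/N\le C\varepsilon^{1/6}$. Then (8) gives $\delta\le C\varepsilon^{1/6}$, which completes the proof of Theorem 1.

### 4.2 Proof of Theorem 2

We keep the notation of Section 4.1.

(i) All levels satisfy $t\le0$. A clique whose center has level $t$ with $\Lambda2^t\le1/n$ has $D_Q\le|Q|/n^2$. There are at most $C\log(2+n\Lambda)$ other levels, each with at most $C|Z|$ cliques. By (9) and (10),
$$D\le CN/n^2+C\sqrt{NB\log(2+n\Lambda)}.$$
Now (3) and (8) give $\delta\le C\varepsilon^{1/4}\sqrt{\log(2+n\Lambda)}$.

(ii) Put $\kappa=p^4k$. If $\kappa<8$, then $\varepsilon\ge p^4/9$ by (3), and the claim follows. Otherwise take $\ell=\lfloor\kappa/4\rfloor\ge\kappa/8$.

Vertex 0 is settled as soon as $S_{X,r_0/16}$ contains $\ell$ sample points. We count these points as in Guyader and Hengartner (2013, Equation 5). Given $X$ and $r_0$, the $k-1$ sample points in $S_{X,r_0}$ are i.i.d. with law $\mu$ conditioned on that ball. By (1), the count stochastically dominates a binomial $(k-1,p^4)$ variable, whose mean is at least $\kappa/2$. Chebyshev's inequality gives $\mathbb EU\le8N/\kappa$.

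By (5) and bounded overlap, $\sum_{|Q|>\ell}D_Q\le CkB/\ell$. Hence (3), (4) and (7) give
$$\delta\le16/\kappa+Cp^{-4}\sqrt\varepsilon\le Cp^{-4}\sqrt\varepsilon.$$

(iii) Relabel the $N$ points from left to right. Suppose $h<i<j$ and $h\sim j$. By (2),
$$r_i\ge r_j-(X_j-X_i)\ge X_i-X_h,$$
so $h\sim i$. Similarly $i\sim j$. Thus $I_i=\{i\}\cup\{j:j\sim i\}$ is an interval of integers.

Let $g_i$ be the mean of $u$ on $I_i$. Then $|g_i-u_i|\le|b_i|$ and
$$|g_i-g_{i-1}|\le\frac{|I_i\setminus I_{i-1}|}{|I_i|}+\frac{|I_{i-1}\setminus I_i|}{|I_{i-1}|}.$$
By symmetry of the graph, $j\in I_i\setminus I_{i-1}$ only if $i=\min I_j$. In that case $|I_i|\ge j-i+1$, which is at least the rank of $j$, counted from the left, in its home clique. So the first fractions sum to at most $K(1+\log N)$. The second fractions are handled from the right in the same way. Lemma 1 now gives
$$\sum_i|g_i-g_{i-1}|\le CV\log^2N.$$

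Since $\mathcal N_\ell(i)\subset[i-\ell,i+\ell]$ and $0\le g_i\le1$,
$$\beta_i^2\le3b_i^2+\frac3\ell\sum_{j\in\mathcal N_\ell(i)}b_j^2+3\max_{|j-i|\le\ell}|g_j-g_i|.$$
Summed over $i$, the maxima are at most $2\ell\sum_i|g_i-g_{i-1}|$. Stone's lemma, (3) and (4) yield $\delta\le1/\ell+C\ell\varepsilon\log^2N$. If $\sqrt\varepsilon\log N\ge1$, the claim is trivial. Otherwise take $\ell=\lceil(\sqrt\varepsilon\log N)^{-1}\rceil\le n$.

### 4.3 Proof of Theorem 3

We use two facts about responses in $[0,1]$.

**(A)** If $m$ is constant, ties have probability zero, and $\mu$ is compactly supported and satisfies (1), then for $k<n$ the MNN risk is at most $2/(kp)+(1-p)^k\le3/(kp)$. This is Theorem 3 of Guyader and Hengartner (2013) for constant $m$. It applies to the uniform law on a convex body, for which a homothety shows that $p\ge2^{-d}$.

**(B)** For a fixed set $A$, the average of the $Y_i$ with $X_i\in A$ estimates $\mathbb E[Y|X\in A]$ with mean squared error at most $2/(n\mu(A))$. Indeed, given the binomial number $F$ of such points, this error is at most $2/(1+F)$.

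We first show that MNN can reproduce averaging on a prescribed weighted graph. A *layout* is a finite set of *sites* in $\mathbb R^2\subset\mathbb R^d$, of three kinds: $T\ge1$ *anchors*, *plain* sites and *split* sites. Let $\rho(x)$ be the distance from $x$ to the nearest anchor. Two non-anchor sites $x,y$ are *linked* if $\|x-y\|<\min(\rho(x),\rho(y))$. We impose the following condition.

**(L1)** Each split site $q$ has a plain partner $a(q)$ with $\|q-a(q)\|=\rho(a(q))<\rho(q)$. All vectors $a(q)-q$ have the same direction. No other pair of non-anchor sites has $\|x-y\|=\min(\rho(x),\rho(y))$.

Define a graph $\Gamma$ with one vertex at each plain site and two vertices $q^+,q^-$ at each split site $q$. Two vertices are adjacent if their sites are equal or linked. In addition, $q^+$ is adjacent to $a(q)$, while $q^-$ is not.

Give the vertices values $m_v\in[1/4,3/4]$ and masses $w_v>0$, with total mass $1/4$ and $w_{q^+}=w_{q^-}$, subject to a second condition.

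**(L2)** For each non-anchor site $x$, the vertices located in $\bar S_{x,\rho(x)}$ have total mass at most $1/(2T)$.

Let $\bar m_v$ be the mass-weighted average of the values at $v$ and its neighbors.

**Lemma 3** *There is $\lambda_0>0$, depending only on $d$ and the sites, such that for each $\lambda\in(0,\lambda_0]$ an elementary distribution has the following two properties.*

(a) *Whenever $n\ge T^2$ and $0.6n\le kT\le0.7n$, the MNN risk with parameter $k$ is at most*
$$C(|\Gamma|+T)/n+2\sum_vw_v(m_v-\bar m_v)^2.$$

(b) *Whenever $\lambda\le cn^{-4}$, we have $R_n^{\rm rank}\ge\frac14\sum_qw_{q^+}(m_{q^+}-m_{q^-})^2$.*

**Proof** Move each split site in turn slightly along the circle about its partner, until its distances to the other sites are pairwise distinct. This excludes only finitely many positions on each circle. Small enough moves preserve the distinctness already obtained, as well as $\Gamma$, (L2) and (L1), except that the unit vectors $\nu_q$ from $q$ toward $a(q)$ are now only within $1/4$ of each other.

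To each anchor and plain site assign the closed ball of radius $\lambda^4$ about it. To $q^\pm$ assign the cylinders
$$\{q\pm s\nu_q+y:\ \lambda^3\le s\le2\lambda^3,\ y\perp\nu_q,\ \|y\|\le\lambda^2\}.$$
The body of a vertex $v$ receives mass $w_v$ and regression value $m_v$. Each anchor ball receives mass $3/(4T)$ and value $1/2$.

(a) Let $G$ be the event that each anchor ball holds more than $k$ sample points, and that each group of bodies described in (L2) holds fewer than $k$. By Chernoff's bound and $n/T\ge\sqrt n$,
$$\mathbb P(G^c)\le(|\Gamma|+T)e^{-cn/T}\le C(|\Gamma|+T)/n.$$

Work on $G$, with the query added to the sample. The $O(\cdot)$ terms below depend only on the sites. A point in an anchor ball has $k$th neighbor radius at most $2\lambda^4$.

Consider a point in a body at a non-anchor site $x$, at distance $\eta$ from $x$. A ball about it of radius $\rho(x)+\eta+\lambda^4$ contains an anchor ball. For small $\lambda$, a ball about it of radius less than $\rho(x)-\eta-\lambda^4$ meets only bodies of the group in (L2), and so holds at most $k$ points. The $k$th neighbor radius is therefore $\rho(x)+O(\lambda^4)$ at a plain site and $\rho(x)+O(\lambda^2)$ at a split site.

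The distance from a point of the body of $q^\pm$ to a point of the body of $a(q)$ is $\rho(a(q))\mp s+O(\lambda^4)$, with $s\ge\lambda^3$. For small $\lambda$, these two points are mutual neighbors for $q^+$ and are not for $q^-$. All other pairs of non-anchor bodies are decided by the strict inequalities in (L1).

So, on $G$, a query in the body of $v$ has as mutual neighbors exactly the sample points in the bodies of $v$ and its neighbors in $\Gamma$. By (B), this body contributes at most $4/n+2w_v(m_v-\bar m_v)^2$ to the risk on $G$. For a query in an anchor ball, the estimate is the MNN estimate computed from that ball alone. Conditioning on the number of points in it and using (A), the anchors contribute at most $C/k\le CT/n$.

(b) Fix $q$ and put $H=\nu_q^\perp$. Let $x=q+s\nu_q+y$ be uniform in the body of $q^+$. Its mirror image $x'=q-s\nu_q+y$ is uniform in the body of $q^-$. We show that $x$ and $x'$ sort the sample identically with probability at least $1/2$.

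For small $\lambda$, sample points at different sites are sorted identically, because the sites are at distinct distances from $q$. Now let $X_i,X_j$ lie at the same site. Put $\omega=(X_i-X_j)/\|X_i-X_j\|$, and let $\omega_H$ be its projection on $H$.

The two orders can differ only if the bisecting hyperplane of $X_i$ and $X_j$ meets the segment $[x,x']$. This confines $y$ to a slab in $H$ of width $4\lambda^3/\|\omega_H\|$. Given $X_i$ and $X_j$, that event has probability at most $C\lambda/\|\omega_H\|$.

We also have $\mathbb P(\|\omega_H\|\le\sqrt\lambda)\le C\sqrt\lambda$. For two points in a ball, this holds because $\omega$ is uniform on the sphere and $d\ge2$. For two points at a split site $q'$, the event forces $|\langle\omega,\nu_{q'}\rangle|\ge1/2$. Hence it forces $\|X_i-X_j\|\le8\lambda^3$, which has probability at most $C\lambda$.

By a union bound, the two permutations differ with probability at most $Cn^2\sqrt\lambda\le1/2$. When they agree, a rank estimate takes the same value at $x$ and $x'$. Its two squared errors then add up to at least $(m_{q^+}-m_{q^-})^2/2$. Summing over $q$ proves (b). ∎

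**The ladder.** Identify $\mathbb R^2$ with $\mathbb C$, and use a single anchor at 0, so that (L2) is automatic. Suppose two sites have ratio of moduli $\eta\ge1$ and make an angle $\psi$ at 0. By the law of cosines, they are linked if and only if $\eta<2\cos\psi$.

Put $\delta_0=1/128000$ and fix an integer $1\le J\le\delta_0/\delta$. With $\theta=3/2$ and $\alpha=\arccos(3/5)$, take the sites
$$a_j=\theta^j,\qquad a'_j=\tfrac65\theta^je^{\mathrm i(\alpha+\pi/2)}\qquad(0\le j\le2J),$$
$$q_j=\tfrac65\theta^je^{\mathrm i\alpha},\qquad o_j=\tfrac65\theta^je^{\mathrm i(\alpha+\pi/4)}\qquad(j=2,4,\dots,2J).$$
The $q_j$ are split, with partners $a_j$. The other sites are plain. The links are determined as follows.

- On a common ray, the threshold is 2, and the ratios are $3/2$ or at least $9/4$.
- Between the rays of $a$ and $q$, the threshold is $6/5$. The ratio is $6/5$ for equal indices and at least $5/4$ otherwise.
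- Between the rays of $q$ and $o$, or of $o$ and $a'$, the threshold is $\sqrt2$. The ratio is 1 for equal indices and at least $3/2$ otherwise.
- All other angles are at least $\pi/2$.

Thus (L1) holds and $\Gamma$ is a ladder. Its rails are the paths $(a_j)$ and $(a'_j)$. Each of its $J$ rungs consists of the triangle $q_j^+q_j^-o_j$ and the two edges $a_jq_j^+$ and $o_ja'_j$.

Give mass $w=1/(32J)$ to each rail vertex with $j\ge1$, and mass $g=200\delta/J$ to each of $q_j^\pm$ and $o_j$. The choice of $\delta_0$ ensures that $g\le w/(20J)$. The vertices $a_0$ and $a'_0$ share the remaining mass equally, and each receives at least $1/32$.

Let $h$ minimize the energy $\sum_{u\sim v}w_uw_v(h(u)-h(v))^2$ subject to $h(a_0)=1$ and $h(a'_0)=0$. Let $\mathcal I$ be the minimum. By truncation, $0\le h\le1$, and we set $m_v=1/4+h(v)/2$. Comparison with the function equal to 1 on all $a_j,q_j^\pm$ and to 0 elsewhere gives
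$$\mathcal I\le2Jg^2.$$

By minimality, $w_v\sum_{u\sim v}w_u(h(v)-h(u))$ vanishes for $v\notin\{a_0,a'_0\}$. Summation by parts shows that it equals $\mathcal I$ at $a_0$ and $-\mathcal I$ at $a'_0$. So $m_v=\bar m_v$ except at these two vertices, where $|m_v-\bar m_v|\le C\mathcal I$. For $0.6n\le k\le0.7n$, Lemma 3(a) therefore bounds the MNN risk by
$$C\big(J/n+\delta^4/J^2\big).\tag{12}$$

Next we bound the jumps of $m$. Each rail has $2J$ edges, of weight at least $w^2$. By Cauchy–Schwarz,
$$(1-h(a_j))^2\le2J\mathcal I/w^2\le1/100,$$
and the same bound holds for $h(a'_j)^2$. The equations at $q_j^+$ and $o_j$ show that $|h(q_j^+)-h(a_j)|$ and $|h(o_j)-h(a'_j)|$ are at most $2g/w\le0.1$. Hence $h(q_j^+)\ge0.8$ and $h(o_j)\le0.2$.

The value $h(q_j^-)$ is the average of these two, so $m_{q_j^+}-m_{q_j^-}\ge0.15$. For small $\lambda$, Lemma 3(b) gives
$$R_n^{\rm rank}\ge(0.15)^2Jg/4\ge\delta.$$

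Finally, choose $J=\min\{\lfloor\delta_0/\delta\rfloor,\lceil(n\delta^4)^{1/3}\rceil\}$. Then (12) is at most $C(\delta^6+\delta^{4/3}n^{-2/3}+1/n)$. An admissible $k$ exists for $n\ge10$, and for $n<10$ the upper bound is trivial. This proves Theorem 3.

### 4.4 Proof of Corollary 1

Let $B_j$ be the ball with center $(2^{-j},0,\dots,0)$ and radius $2^{-j}/10$. Its distance to the preceding balls exceeds its diameter. Start with $n_0=2$ and any elementary distribution $P_0$ with design in $B_0$. We define inductively
$$P_j=(1-\pi_j)P_{j-1}+\pi_jP'_j,$$
where $P'_j$ is a ladder distribution scaled and translated into $B_j$.

Given $P_{j-1}$, take $\eta>0$ smaller than all distances between its bodies and from its bodies to $B_j$. Cover its support by finitely many balls of radius $\eta/2$ centered in that support. Choose $0<\pi_j\le2^{-j}n_{j-1}^{-3}$ so that each covering ball has $P_{j-1}$-mass greater than $2\pi_j$.

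For large $n$, let $P'_j$ have parameters $\delta=n^{-1/7}$ and $J=\lfloor\delta_0/\delta\rfloor$, and put $k=\lfloor0.65\pi_jn\rfloor$. Except with probability exponentially small in $n$, each covering ball holds more than $k$ points, and the number $n'$ of points in $B_j$ satisfies $0.6n'\le k\le0.7n'$. In that case the MNN estimate is computed separately in each old body and in $B_j$. By (A) and (12), its risk under $P_j$ is at most $C_jn^{-6/7}$, where $C_j$ depends neither on $n$ nor on $\lambda$.

The mirror argument of Lemma 3(b) still applies. For a query in $B_j$, all new points precede all old points. The bisector of two old points almost surely misses every new split site, so the probability that mirror queries sort them differently tends to 0 with $\lambda$. For small enough $\lambda$, we get $R_n^{\rm rank}\ge\pi_jn^{-1/7}$ under $P_j$. Fix such a $P'_j$ for a large $n=n_j>n_{j-1}$ with $\log n_j\ge2\max(C_j,1/\pi_j)$.

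The $P_j$ converge in total variation to a distribution $P\in\mathcal P$ with a compactly supported design density. The distance from $P$ to $P_j$ is at most $\sum_{i>j}\pi_i\le n_j^{-3}$, and their regression functions agree on the support of $P_j$. At sample size $n_j$, the risks of a $[0,1]$-valued estimate under $P$ and $P_j$ therefore differ by at most $(n_j+1)n_j^{-3}$. Truncating a rank estimate to $[0,1]$ cannot increase its risk, so both claims hold at $n_j$ for all large $j$.

### 4.5 Proof of Theorem 4

(i) Take the ladder with $J=1$, $\delta=\delta_0n^{-1/4}$ and $\lambda=cn^{-4}$. Its sites do not depend on $n$. Its bodies are at least $2\lambda^3$ apart, so $m$ has a $\lambda^{-3}$-Lipschitz extension to $\mathbb R^d$. Rescale the support to diameter 1. The risk bounds are those of Section 4.3.

(ii) Let $T=\lfloor n^{1/5}\rfloor\ge4$. Take anchors $(1.7j,0)$ and plain sites $a_j=(1.7j,1)$ for $1\le j\le T$. Take split sites $q_j=(1.7j+1,1)$, with partners $a_j$, for $1\le j<T$. Then $\rho(a_j)=1$ and $\rho(q_j)=\sqrt{1.49}$, so (L1) holds. The edges of $\Gamma$ are $a_jq_j^+$, $q_j^+q_j^-$ and $q_j^\pm a_{j+1}$.

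Give all $3T-2$ vertices the same mass. Each ball in (L2) contains at most five vertices, so (L2) holds because $T\ge4$. Define
$$m_{a_j}=\frac12+\frac14\cos\frac{\pi(j-1/2)}T,\qquad\Delta_j=\frac12\sin\frac{\pi j}T\,\sin\frac\pi{2T},$$
$$m_{q_j^+}=m_{a_{j+1}}+\tfrac25\Delta_j,\qquad m_{q_j^-}=m_{a_{j+1}}+\tfrac15\Delta_j.$$
Here $\Delta_j=m_{a_j}-m_{a_{j+1}}$ for $1\le j<T$, and $\Delta_0=\Delta_T=0$. Substitution shows that $\bar m_v=m_v$ at $q_j^\pm$, while
$$|\bar m_{a_j}-m_{a_j}|\le\tfrac35|\Delta_j-\Delta_{j-1}|\le CT^{-2}.$$
For small $\lambda$, Lemma 3 gives
$$R_n^{\rm MNN}\le C(T/n+T^{-4})\le Cn^{-4/5},\qquad R_n^{\rm rank}\ge\frac cT\sum_j\Delta_j^2\ge cn^{-2/5}.$$

It remains to check (1). Let $x$ be in the support. For $h\le1/4$, the ball $S_{x,h}$ meets only the bodies at the site of $x$. At a split site, reflection shows that this ball receives no more mass from the opposite cylinder than from the cylinder containing $x$. Homothety then bounds the ratio in (1) below by $2^{-d-1}$. For $h\ge1/8$, the mass $\mu(S_{x,h})$ is within constant factors of $\min\{1,(1+h)/T\}$. Hence $p\ge c$.

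(iii) Put mass $1-n^{-1/2}$ uniformly on $[0,1]$, with $m=1/4$. Put mass $n^{-1/2}$ uniformly on $[3,4]$, with $m=3/4$. Extend $m$ linearly between the intervals.

The NN lower bound is an instance of the known loss in dimension one (see Györfi et al., 2002, Problem 6.1). If $\ell\le4\sqrt n$, the variance is at least $3/(64\sqrt n)$. If $\ell>4\sqrt n$, the expected fraction of neighbors lying in $[3,4]$ is at most $1/4$. The bias on that interval is then at least $3/8$. Thus $R_n^{\rm NN}\ge cn^{-1/2}$.

For MNN, take $k=\lfloor n/2\rfloor$. Except with probability $Ce^{-cn}$, more than $k$ sample points fall in $[0,1]$ and fewer than $k$ fall in $[3,4]$. The estimate on $[0,1]$ is then computed from that interval alone. On $[3,4]$, it averages all the responses observed in $[3,4]$. Facts (A) and (B) give $R_n^{\rm MNN}\le C/n$, which completes the proof.
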